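# Who Must Scout Whom? Equilibrium Selection in Stag Hunts with Planned Actions on a Network

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *We study Stag Hunts with $n\ge 3$ players in which the hunt succeeds only if everyone joins. Players receive noisy signals of their neighbors' preparations in a directed network, and plans are executed by unanimous consent. As noise and revision costs vanish, and then trembles become rare, all Nash equilibria approach the payoff-dominant outcome if and only if some player reaches everyone else along scouting links. This holds for the trembles of Kuhle (2026), which favor the stag, and for a class of trembles that need not favor either action. For Kuhle's trembles of size $\varepsilon$ and vanishing revision costs, the critical probability of overlooking a hare preparation is of order $\varepsilon^{\kappa}$, where $\kappa$ measures congestion in the network. We prove this threshold for stationary equilibria and, if false alarms vanish, for all equilibria.*

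## 1 Introduction

A member of a large team can rarely inspect everyone's preparations. A commander sees the units on his flanks, a contractor visits his own suppliers, and a hunter posted in a valley sees only the next hunter in line. Yet one unprepared member can ruin the joint effort.

Kuhle (2026) studies two hunters who prepare actions, scout each other, and execute their plans once both consent. Occasionally a player trembles: he prepares for the stag and consents only if his partner appears to do the same. Either player can wait for such a tremble. With precise signals and cheap revisions, waiting secures almost the highest payoff, whatever the partner's strategy.

The present paper asks which lines of sight this selection requires in a larger party. A player who cannot see everyone has no such guarantee, since the players he sees may consent while someone out of sight is equipped for hare. We obtain three main results.

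1. *Selection requires exactly that some player reach everyone else along scouting links.* A line of hunters, each watching only the next, suffices. Hunters veto when they see hare equipment, so a player can let others screen on his behalf.
2. *The trembles need not favor the stag.* The same condition applies when trembling players prepare either action, veto any visible mismatch, and sometimes veto at random. If both preparations are equally likely, the limiting failure probability is at most the tremble probability $\varepsilon$.
3. *Bottlenecks determine how precise scouting must be.* Under Kuhle's trembles, suppose one unit of flow is sent from a single player to each of the others. Let $\kappa$ be the smallest achievable load on the busiest link. The critical probability of overlooking hare equipment is of order $\varepsilon^\kappa$. This is proved for stationary equilibria and, when false alarms vanish, for all equilibria.

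In these results the number of players is fixed, and revision costs vanish before trembles do. The necessity statements assume $n\ge3$.

*Organization:* Section 2 discusses earlier work. Sections 3 and 4 describe the game. Section 5 proves selection. Section 6 establishes the converse and the precision threshold, which Section 7 illustrates. Section 8 treats players who need only some of the others. Section 9 concludes. Proofs concerning stationary equilibria are in the Appendix.

## 2 Related Literature

The protocol is due to Kuhle (2024, 2026). The screening strategy, the stag trembles, and the step from a payoff bound to a bound on the failure probability are taken from Proposition 5 of Kuhle (2026). That proposition concerns two players who scout each other. Our Proposition 1 extends its limit statement to networks, and Proposition 2 removes the bias of the trembles, including for two players.

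Kalai (1981), Lagunoff and Matsui (1997), and Calcagno et al. (2014) obtain cooperation or selection from lock-in or asynchronous moves, with actions observed by all. In our model no preparation is locked in, and most preparations may be invisible to most players. Van Huyck et al. (1990) document the coordination failures of large groups that motivate the question.

Several papers study coordination on networks. In Chwe (2000), links reveal preferences, and the issue is whether some equilibrium has full participation. In the weakest-link games of Pan (2024), a directed graph describes who depends on whom. Closest to our mechanism is Winter (2010), where agents take irreversible decisions in sequence and, with complementary efforts, indirect observation substitutes for direct observation. There, information travels because each agent acts after seeing his predecessors. Here, preparations are simultaneous, and information travels through the fact that nobody vetoes.

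Verifying a global property by local checks, any one of which can reject, is a standard idea in distributed computing (Fraigniaud et al., 2013). The difficulty here is that the checkers are strategic. Rational players may ignore a noisy signal (Bagwell, 1995), particularly under unanimity rule (Feddersen and Pesendorfer, 1998). Indeed, if everyone always prepares for the stag, a hunter ignores every warning. We have to show that ignored warnings do no harm in the limit.

## 3 Stag Hunt Game

The players are $N=\{1,\dots,n\}$, with $n\ge2$. Each chooses stag $A$ or hare $B$. If $S$ is the set of *hunters*, that is, of players who choose $A$, then Player $i$ receives $u_i(S)$ as in Table 1.

| | All others choose $A$ | Some other player chooses $B$ |
|---|:---:|:---:|
| Stag $A$ | $a$ | $c$ |
| Hare $B$ | $d$ | $b$ |

*Table 1: Payoffs of Player $i$, with $a>d\ge b>c>0$.*

Both $S=N$ and $S=\emptyset$ are strict equilibria. We say that the hunt *succeeds* if $S=N$ and *fails* otherwise.

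## 4 Planned Actions and Scouting Networks

A *scouting network* is a directed graph on $N$ with $m$ links and no loops. The link $i\to j$ means that $i$ scouts $j$. Let $R(i)$ consist of $i$ and all players reachable from $i$ along links. Player $r$ is a *root* if $R(r)=N$. A set is *closed* if no link leaves it.

Each iteration has three stages.

1. *Preparation:* The players simultaneously prepare $A$ or $B$.
2. *Scouting:* For each link $i\to j$, Player $i$ privately reads $\hat A$ or $\hat B$ about $j$. A *miss* has probability $e=P(\hat A\mid B)$, and a *false alarm* has probability $f=P(\hat B\mid A)$. Here $e,f\in(0,1/2)$, and errors are independent across links and iterations.
3. *Execution or revision:* The players simultaneously consent or veto. If all consent, the preparations are executed. Otherwise a new iteration begins, and nobody is told who vetoed.

Each revision discounts payoffs by $\delta\in(0,1)$. Kuhle's symmetric signals correspond to $e=f=1-p$.

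A *rule* specifies a preparation and the signal vectors after which the player consents. The *screening rule* prepares $A$ and consents exactly when all signals read $\hat A$. For a player who scouts nobody, conditions on "all signals" hold vacuously.

**Definition 1 (Trembles).** *Independently across players and iterations, a player trembles with probability $\varepsilon\in(0,1)$, and nature then draws his rule. The rule prepares $A$ with probability $\nu$ and $B$ otherwise. Independently, with probability $\rho$ it consents exactly when all signals match his own preparation, and otherwise it never consents. We consider* stag trembles*, where $\nu=\rho=1$, and* two-sided trembles*, where $\nu,\rho\in(0,1)$.*

Stag trembles are those of Kuhle (2026). Two-sided trembles with $\nu=1/2$ treat the two actions alike. We write $\lambda:=\varepsilon\nu\rho$ for the probability that nature imposes the screening rule.

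**Definition 2 (Strategies and Equilibrium).** *A strategy assigns a lottery over rules to each finite sequence of the player's own past trembles, rules and signals. The lottery is used if he does not tremble. A strategy is* stationary *if the lottery is constant. We let $F$ denote the supremum of the failure probability over all Nash equilibria, and $F^{\rm st}\le F$ the supremum over stationary ones.*

Our upper bounds on $F$ apply in particular to all Perfect Bayesian Equilibria (PBE), and the equilibria that we construct are stationary PBE. Equilibria exist by Lemma 5. Some deviations below run the equilibrium strategy on a fictitious private history. By Kuhn's theorem, they are equivalent to strategies in the sense of Definition 2.

**Lemma 1 (Limit Games).** *Fix the trembles. The game is well defined for $e,f\in[0,1/2]$ and $\delta\in(0,1]$. If $(e,f,\delta)$ converges in this range, any corresponding sequence of equilibria has a subsequence that converges to an equilibrium of the limit game. The distribution of the executed set $S$ converges along this subsequence.*

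*Proof.* In each iteration, with probability at least $\gamma:=\lambda^n2^{-m}$, nature imposes screening on everyone and no false alarm occurs, so the hunt succeeds. Play therefore lasts beyond $T$ iterations with probability at most $(1-\gamma)^T$, whatever the strategies.

Payoffs and outcome probabilities are thus uniform limits of polynomials in $(e,f,\delta)$ and finitely many strategy coordinates. Hence they are jointly continuous when strategies carry the product topology. The strategy space is compact and metrizable, and the equilibrium inequalities pass to the limit. ∎

**Lemma 2 (Screening Looks Like Trembling).** *Fix a strategy profile and a player $i$. Consider an event determined by all players' rules and signals and by the trembles of the players other than $i$. If it has probability zero, it still has probability zero when $i$ deviates to screening in every iteration.*

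*Proof.* Play ends almost surely, and there are countably many finite plays. Under the deviation, $i$ uses only rules that nature draws with positive probability. A play that is possible under the deviation is therefore possible under the original profile, with $i$ trembling in every iteration. ∎

## 5 Screening by Proxy

We first show that, without false alarms and discounting, a hunter never lets a detected mismatch be executed.

**Lemma 3 (Reliable Vetoes).** *Let $f=0$ and $\delta=1$. In every equilibrium, almost surely, every hunter in the executed iteration has read only $\hat A$ in that iteration. If also $e=0$, the executed set $S$ is almost surely closed.*

*Proof.* Let Player $j$ follow his equilibrium strategy with one change: he vetoes whenever he has prepared $A$ and reads some $\hat B$. Afterwards he continues as if he had used the prescribed rule.

Use the same random draws for equilibrium play and for this deviation. An additional veto in an iteration that is revised anyway changes nobody else's information. The outcomes therefore differ only if equilibrium play ends with $j$ hunting after reading some $\hat B$.

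In that event, $f=0$ implies that someone prepared $B$, so $j$ obtains $c$ in equilibrium. Under the deviation, play continues. It ends almost surely, every payoff is at least $c$, and the next iteration yields $a$ with probability at least $\gamma$. His expected payoff is thus at least $c+\gamma(a-c)>c$. Hence the event has probability zero.

If $e=0$ as well, all signals are correct, and so every player scouted by a hunter is a hunter. ∎

**Proposition 1 (Selection in Rooted Networks).** *Suppose that the network has a root and that trembles are stag trembles. For every $\varepsilon\in(0,1)$, we have $F\to0$ as $(e,f,\delta)\to(0,0,1)$.*

*Proof.* By Lemma 1, it suffices to consider an equilibrium of the limit game. Let a root $r$ deviate to screening in every iteration. He then always prepares $A$. By Lemmas 2 and 3, the executed set is almost surely closed. It contains $r$, so it equals $N$, and the deviation yields $a$. The root's equilibrium payoff is therefore $a$, which requires that the hunt succeed almost surely. ∎

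This argument does not cover two-sided trembles. A screening root may wait for a joint tremble of probability $\lambda^{n-1}$, while his own trembles toward $B$ end the game at a rate of order $\varepsilon$. Selection survives for a different reason: the willingness to settle for hare unravels outward from the root.

**Proposition 2 (Selection with Two-Sided Trembles).** *Suppose that the network has a root and that trembles are two-sided. For every $\varepsilon\in(0,1)$,*
$$\limsup_{(e,f,\delta)\to(0,0,1)}F\ \le\ \varepsilon\Big(\frac{1-\nu}{\nu}\Big)^n .$$

*Proof.* By Lemma 1, fix an equilibrium of the limit game. We use three terms.

- Player $i$ is *protected* if, almost surely, $i\in S$ implies $S=N$.
- He is *firm* if, almost surely, $i\notin S$ implies that he trembled in the executed iteration.
- A strategy is *cautious* if it never consents after preparing $A$ and reading some $\hat B$.

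*Step 1: If a protected player $i$ deviates to a cautious strategy, then $i\in S$ still implies $S=N$ almost surely.* Take a play that has positive probability under the deviation and ends with $i\in S$. In every iteration but the last, replace $i$'s rule by the rule that makes the same preparation and never consents. In the last iteration, replace it by screening. Caution ensures that he read only $\hat A$ there.

These replacements change neither the other players' histories nor the outcome. Since $\nu,\rho\in(0,1)$, nature draws each replacement with positive probability. Thus $S$ has positive probability in equilibrium, and $S=N$. In particular, the deviation almost surely pays at least $b$.

*Step 2: A protected player $i$ is firm.* Suppose first that someone scouts $i$. Let $i$ run his equilibrium strategy, but, when not trembling, veto after preparing $B$ and after reading any $\hat B$. As before, he continues as if he had used the prescribed rules.

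By Lemma 3, this changes the outcome only if equilibrium play ends with $i$ preparing $B$ without trembling. In that event his equilibrium payoff is $b$, because $N\setminus\{i\}$ is not closed. By Step 1, the deviation gives him an expected payoff of at least $b+\gamma(a-b)$. Hence the event has probability zero.

If nobody scouts $i$, use the same deviation with one change. Whenever the prescribed rule prepares $B$ and consents after reading only $\hat A$, he screens instead. Nobody observes the changed preparation. Consider again the event that equilibrium play ends with $i$ preparing $B$ without trembling. If he read only $\hat A$, the deviation yields $a>d$ by Step 1. Otherwise his equilibrium payoff is $b$, and the deviation yields at least $b+\gamma(a-b)$. Again the event has probability zero.

*Step 3: If $i$ is protected and $i\to j$, then $j$ is protected.* Suppose $j\in S$. If $i\notin S$, then by Step 2 Player $i$ trembled toward $B$. He read $\hat A$ about $j$ and would have vetoed. Thus $i\in S$, and $S=N$.

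*Step 4: The bound.* A root is protected by Lemma 3. By Steps 2 and 3, all players are protected and firm. Almost surely, then, either $S=N$, or $S=\emptyset$ and everyone trembled in the last iteration.

This remains true if one player deviates to screening, by Lemma 2 and because the deviator prepares $B$ only when he trembles. Under that deviation, an iteration ends in failure with probability at most $(\varepsilon(1-\nu)\rho)^n$. It ends in success with probability at least
$$(1-\varepsilon+\lambda)\lambda^{n-1}\ \ge\ \varepsilon^{n-1}(\nu\rho)^n .$$
The deviation therefore fails with probability at most $\varepsilon((1-\nu)/\nu)^n$. Both in equilibrium and under the deviation, success pays $a$ and failure pays $b$. So the equilibrium cannot fail more often than the deviation does. ∎

**Remark 1.** Neither proposition restricts payoffs beyond Table 1. In particular, with two players, trembles that treat the actions alike select $(A,A)$ even when $(B,B)$ is risk dominant.

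## 6 Bottlenecks and the Precision of Scouting

For $U\subseteq N$, let $\operatorname{cut}(U)$ be the number of links from $N\setminus U$ into $U$. Consider a group $U$ whose members intend to take hare. They all tremble toward the stag with probability of order $\varepsilon^{|U|}$. They escape detection with probability $e^{\operatorname{cut}(U)}$. This comparison suggests the index
$$\Phi_r:=\sum_{\emptyset\ne U\subseteq N\setminus\{r\}}\frac{e^{\operatorname{cut}(U)}}{\varepsilon^{|U|}},\qquad \Phi:=\min_{r\in N}\Phi_r .$$

Say that a profile has *Property V* if, almost surely, two things hold in the executed iteration. First, every hunter uses a rule that consents after reading only $\hat A$. Second, every link from a hunter to a non-hunter reads $\hat A$.

**Lemma 4 (Cut Bound).** *With stag trembles and $\delta=1$, an equilibrium with Property V fails with probability at most $\frac{a-c}{a-d}(1-f)^{-m}\Phi$.*

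*Proof.* Let a player $r$ who minimizes $\Phi_r$ deviate to screening. Property V persists by Lemma 2. Condition on the entire past at the start of an iteration, so that the current rules are independent across players. Let $x_j\ge\varepsilon$ be the probability that $j$'s rule prepares $A$ and consents after reading only $\hat A$.

The iteration ends in success with probability at least $(1-f)^m\prod_{j\in N}x_j$. By Property V, it ends with $S=N\setminus U$ with probability at most
$$e^{\operatorname{cut}(U)}\prod_{j\notin U}x_j\ \le\ \frac{e^{\operatorname{cut}(U)}}{\varepsilon^{|U|}}\prod_{j\in N}x_j .$$
Only sets with $r\notin U$ occur. Summing over these sets and over iterations, the deviation fails with probability at most $(1-f)^{-m}\Phi$. It therefore pays at least $a-(a-c)(1-f)^{-m}\Phi$.

If the equilibrium fails with probability $P$, it pays $r$ at most $a-(a-d)P$. Comparing the two payoffs gives the bound. ∎

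**Proposition 3 (Wide Cuts Ensure Selection).** *Consider stag trembles, and fix $\varepsilon$ and $e$.*

*(i) For all equilibria,* $\displaystyle\limsup_{(f,\delta)\to(0,1)}F\le\frac{a-c}{a-d}\,\Phi$.

*(ii) For stationary equilibria and every fixed $f\in(0,1/2)$,* $\displaystyle\limsup_{\delta\to1}F^{\rm st}\le\frac{a-c}{a-d}\,\frac{\Phi}{(1-f)^m}$.

Part (i) follows from Lemmas 1 and 4, since Lemma 3 gives Property V in the limit game. In part (ii), a hunter may rationally dismiss a warning as a false alarm. The Appendix shows that, in the limit, he does so only when the players concerned are never executed at $B$.

The next result is the converse.

**Proposition 4 (Narrow Cuts Prevent Selection).** *Let $n\ge3$, with stag or two-sided trembles. There is a constant $C$, depending only on $n$, $\nu$, $\rho$ and the payoffs, with the following property. Suppose $\varepsilon,e\le1/C$ and $\Phi\ge C$. Then for every $f$, and all $\delta$ sufficiently close to one, there is a stationary PBE in which players prepare $A$ only when they tremble and the hunt succeeds with probability at most $2\varepsilon$.*

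The proof is in the Appendix. We can now answer the question in the title.

**Corollary 1 (Who Must Scout Whom).** *Let $n\ge3$, with stag or two-sided trembles. Then*
$$\lim_{\varepsilon\to0}\ \limsup_{(e,f,\delta)\to(0,0,1)}F=\begin{cases}0&\text{if the network has a root,}\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* The first case follows from Propositions 1 and 2. Without a root, for every $r$ the set $U=N\setminus R(r)$ is nonempty and has $\operatorname{cut}(U)=0$. Hence $\Phi\ge1/\varepsilon$ for all $e$, and Proposition 4 applies. ∎

For a network with a root, define its *congestion* by
$$\kappa:=\min_{r\in N}\ \max_{\emptyset\ne U\subseteq N\setminus\{r\}}\frac{|U|}{\operatorname{cut}(U)},$$
where division by zero gives $\infty$.

**Corollary 2 (Precision Threshold).** *Let $n\ge3$, and consider stag trembles on a network with a root. As $\varepsilon,e\to0$, the quantities*
$$\limsup_{(f,\delta)\to(0,1)}F\qquad\text{and}\qquad\limsup_{\delta\to1}F^{\rm st}$$
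*both converge to $0$ if $e/\varepsilon^\kappa\to0$, and both converge to $1$ if $e/\varepsilon^\kappa\to\infty$. For the second quantity, convergence is uniform in $f$, which covers symmetric signals $f=e$.*

*Proof.* Put $t=e/\varepsilon^\kappa$. If $t\le1$, choose a player $r$ who attains $\kappa$. Each summand of $\Phi_r$ is at most $t^{\operatorname{cut}(U)}\le t$, so $\Phi\le2^nt$. Apply Proposition 3, using $(1-f)^{-m}\le2^m$.

If $t\ge1$, every $r$ has a nonempty set $U\not\ni r$ with $|U|\ge\kappa\operatorname{cut}(U)$. Its summand is at least $t$ if $\operatorname{cut}(U)\ge1$, and at least $1/\varepsilon$ otherwise. So $\Phi\ge\min\{t,1/\varepsilon\}$, and Proposition 4 applies. ∎

**Remark 2 (Patience).** No network removes the need for very cheap revisions in a large party. If $\varepsilon$ is small and $(1-\delta)/\varepsilon^{n-1}$ is large, then preparing $B$ and always consenting is a stationary PBE on every network and for all error rates. This is verified in the Appendix.

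## 7 Diagrammatic Interpretation

The following three networks have the same number of links:
$$\underbrace{2\ \longleftarrow\ 1\ \longrightarrow\ 3}_{\kappa=1}\qquad\qquad\underbrace{1\ \longrightarrow\ 2\ \longrightarrow\ 3}_{\kappa=2}\qquad\qquad\underbrace{1\ \longrightarrow\ 3\ \longleftarrow\ 2}_{\text{no root}}$$
On the left, each of Player 1's signals vouches for one partner. In the middle, a single signal vouches for two, and a miss must be rarer than a double tremble. On the right, Players 1 and 2 cannot check on each other, even through an intermediary, and selection fails.

More generally, let one player send a unit of flow to each of the others along scouting links. By the max-flow min-cut theorem (Ford and Fulkerson, 1956), this is possible with capacity $k$ on every link if and only if $|U|\le k\operatorname{cut}(U)$ for every set $U$ that excludes the sender. Thus $\kappa$ is the number of players for whom the busiest link must vouch, given the best sender and the best routing.

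| Network | Links | $\kappa$ |
|---|:---:|:---:|
| Everyone scouts everyone | $n(n-1)$ | $1$ |
| One player scouts everyone | $n-1$ | $1$ |
| Tree directed away from its root | $n-1$ | size of the largest branch |
| Two-way ring | $2n$ | $(n-1)/2$ |
| One-way line | $n-1$ | $n-1$ |

*Table 2: Congestion of some scouting networks.*

Suppose nobody can scout more than $k\le n-1$ others. Taking $U=N\setminus\{r\}$ shows that $\kappa\ge(n-1)/k$. When $k$ divides $n-1$, this bound is attained by a leader who scouts the heads of $k$ lines of equal length. Each subordinate then watches at most one player, and giving subordinates up to $k$ links each cannot improve the exponent.

## 8 Overlapping Teams

We now let each player depend on only some of the others. Player $i$ has a team $T_i\subseteq N$ that contains him, and he scouts only members of $T_i$. Choosing $A$ pays $a$ if $T_i\subseteq S$ and $c$ otherwise. Choosing $B$ always pays $b$, with $a>b>c>0$. Trembles are stag trembles.

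Construct a set $H$ as follows. Start with $H=\emptyset$. Whenever some player $i\notin H$ satisfies
$$T_i\subseteq H\cup R(i),$$
add $R(i)$ to $H$. Stop when no such player remains. The final set is closed. It does not depend on the order of the additions, because the condition is monotone in $H$.

**Proposition 5 (Who Hunts in Every Equilibrium).**

*(i) For fixed $\varepsilon$, the probability that $H\subseteq S$ converges to one, uniformly over equilibria, as $(e,f,\delta)\to(0,0,1)$.*

*(ii) For all sufficiently small $\varepsilon$ and all $e,f,\delta$, there is a stationary PBE in which each player outside $H$ hunts with probability at most $\varepsilon/(1-\varepsilon)^n$.*

*Proof of (i).* Lemmas 1–3 remain valid, since a hunter who detects a hare preparation in his team obtains $c$. Fix an equilibrium of the limit game. Suppose inductively that the set $H'$ constructed so far is almost surely contained in $S$, and that $T_i\subseteq H'\cup R(i)$.

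If $i$ deviates to screening, then by Lemma 2 the executed set is still closed and still contains $H'$. It also contains $i$, and hence $T_i$. The deviation pays $a$. So $i$ obtains $a$ almost surely in equilibrium, and in particular he hunts. By Lemma 3, $R(i)\subseteq S$ almost surely. ∎

Part (ii) is proved in the Appendix.

**Remark 3 (Cascades and Conscripts).** Let $n=4$, $T_1=\{1,2\}$ and $T_2=T_3=T_4=N$. With the single link $1\to2$, we have $H=\{1,2\}$. Player 1 waits until Player 2 prepares $A$. In the equilibrium of part (ii), Player 2's limiting payoff is then close to $c<b$, so being scouted deprives him of the safe payoff. Adding the link $3\to4$ gives $H=N$, although the network is disconnected. Player 3 need not reach players who are known to hunt.

## 9 Discussion

Under unanimous consent, a hunter benefits from inspections that he neither performs nor hears about. Given enough precision and patience, $n-1$ suitably placed lines of sight select the payoff-dominant outcome, and no smaller number does. Indirect scouting has a price in precision, which is set by the network's narrowest bottleneck.

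We leave three questions unanswered. First, for history-dependent equilibria with symmetric errors, we prove that selection occurs as $e\to0$ and that it fails when $e/\varepsilon^\kappa\to\infty$. We do not prove that $e/\varepsilon^\kappa\to0$ suffices in that case. Second, Lemma 3 uses the fact that all failed hunts are equally bad for a hunter. If partial participation had value, he might consent to a mismatch for fear of a worse one. Third, we have not allowed players to force execution, as Kuhle (2026) does for two players.

## Appendix: Proofs of the Results on Stationary Equilibria

Throughout, $e,f\in(0,1/2)$ and $\delta\le1$. Given a stationary profile, let $V_i$ be Player $i$'s payoff and put $W_i:=\delta V_i$. The *surplus* of a rule $y$ is
$$s_i(y):=E\big[\mathbf 1\{\text{execution}\}\,(u_i(S)-W_i)\big],$$
computed for one iteration in which $i$ uses $y$. It is a sum of contributions, one for each signal vector after which $y$ consents. Extending $s_i$ linearly to lotteries, the recursion for $V_i$ reads
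$$(1-\delta)V_i=(1-\varepsilon)\,s_i(\text{own lottery})+\varepsilon\,s_i(\text{nature's lottery}).\tag{1}$$

**Lemma 5.** *A stationary profile is an equilibrium if and only if every player's own lottery uses only surplus-maximizing rules. Such a profile extends to a PBE. Moreover, given a nonempty set of allowed rules for each player, there is a stationary profile in which every player uses only rules that maximize his surplus among the allowed ones.*

*Proof.* Against stationary opponents, a player faces a stationary decision problem that stops with probability at least $\gamma$ in each iteration. The first claim is the one-shot deviation principle for this problem.

All signal vectors have positive probability, so beliefs about current preparations follow from Bayes' rule. Prescribing optimal consent decisions after unused preparations gives a PBE. The last claim follows from Kakutani's theorem, since surpluses are continuous in the profile. ∎

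Suppose that $i$ prepares $A$. Let $\mu(S)$ be the probability that the set of players preparing $A$ is $S$, that all his opponents consent, and that he reads only $\hat A$. Trembles ensure that $\mu(N)>0$. If he instead reads $\hat B$ about exactly the players in $Z$, the corresponding probability is
$$\Big(\frac f{1-f}\Big)^{|Z|}L^{|Z\setminus S|}\,\mu(S),\qquad L:=\frac{(1-e)(1-f)}{ef}>1.\tag{2}$$

**Lemma 6.** *With the payoffs of Table 1, suppose that screening has nonpositive surplus for Player $i$. Then consenting with $A$ after any $Z$ makes a nonpositive contribution to his surplus. The contribution is negative if $\mu(S)>0$ for some $S$ with $Z\not\subseteq S$.*

*Proof.* Screening has surplus $\sum_S\mu(S)(u_i(S)-W_i)$. This would be positive if $W_i\le c$, so $W_i>c$. By (2), the contribution of $Z$ is a positive multiple of
$$\mu(N)(a-W_i)-(W_i-c)\sum_{S\ne N}L^{|Z\setminus S|}\mu(S).$$
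This expression is at most its value at $Z=\emptyset$, and it is strictly smaller under the stated condition. ∎

*Proof of Proposition 3(ii).* Take stationary equilibria that converge as $\delta\to1$. By Lemmas 1 and 4, it suffices to show that their limit has Property V.

For $\delta<1$, the left side of (1) is positive, so the maximal surplus is positive. If an optimal rule prepares $A$, Lemma 6 then implies that screening has positive surplus. That rule must therefore consent after reading only $\hat A$. Thus all rules in use that prepare $A$, including nature's, consent after this signal vector. The same holds in the limit.

At $\delta=1$, the left side of (1) is zero. The maximal surplus is nonnegative, because a player can veto everything. So screening has nonpositive surplus. By Lemma 6, no optimal rule consents with $A$ after $Z$ if execution is then possible with a member of $Z$ preparing $B$. Trembling players never consent after a nonempty $Z$. Hence, in the executed iteration, every link from a hunter to a non-hunter reads $\hat A$. ∎

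*Proof of Proposition 4.* Let $N_0$ be the set of players whom nobody scouts. Allow only rules that prepare $B$. Require players outside $N_0$ always to consent, and players in $N_0$ to consent at least after reading only $\hat A$. Take a profile given by Lemma 5. We show that these restrictions do not bind if $C\ge2$ is large enough.

*Step 1: Screening mostly fails.* If Player $i$ screens, an iteration ends in success with probability $g:=\lambda^{n-1}(1-f)^m$. Write $\varphi_ig$ for the probability that it ends in failure.

Let $U\subseteq N\setminus\{i\}$ be nonempty, and either disjoint from $N_0$ or a singleton in $N_0$. Plans are executed with $S=N\setminus U$ whenever the following all occur:

- no member of $U$ trembles;
- nature imposes screening on all other opponents of $i$;
- all signals received by players outside $U$, or by players in $N_0$, read $\hat A$.

This has probability at least
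$$(1-\varepsilon)^{|U|}\lambda^{n-1-|U|}e^{\operatorname{cut}(U)}(1-f)^m\ \ge\ 2^{-n}g\,e^{\operatorname{cut}(U)}\varepsilon^{-|U|}.$$
If $N_0$ contains a player other than $i$, we obtain $\varphi_i\ge2^{-n}/\varepsilon$. Otherwise we obtain $\varphi_i\ge2^{-n}\Phi_i$. In the latter case, the set $U=N\setminus\{i\}$ shows that $\Phi_i\ge(e/\varepsilon)^{n-1}$. Since $n\ge3$ and $\Phi_i\ge C$, it follows that $e/\varepsilon\le\sqrt{\Phi_i}\le\Phi_i/\sqrt C$. In both cases,
$$\varphi_i\ge2^{-n}C\qquad\text{and}\qquad e/\varepsilon\le2^n\varphi_i/\sqrt C.\tag{3}$$

*Step 2: Players outside $N_0$.* The outcome $S=N\setminus\{i\}$ requires that nature impose screening on all opponents and that at least one miss occur. Its probability per iteration is at most $\lambda^{n-1}e\le2^meg$. Hence, per iteration,
$$E\big[\mathbf 1\{\text{execution}\}(u_i-b)\big]\le\varepsilon g\Big[\nu\rho(a-b)-\nu\rho\,\varphi_i(b-c)+2^m\frac e\varepsilon(d-b)\Big].$$
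By (3) and $m\le n^2$, the bracket is at most $-1$ when $C$ is large. Thus $W_i\le b-\varepsilon g$, and always consenting is optimal after preparing $B$.

This rule leads to execution with probability at least $e^{n-1}g$, since all opponents may screen and read only $\hat A$. Its surplus is therefore at least $\varepsilon e^{n-1}g^2$, a bound that does not depend on $\delta$. Nature's rules other than screening have nonnegative surplus. By (1),
$$(1-\delta)a\ \ge\ (1-\varepsilon)\,\varepsilon e^{n-1}g^2+\lambda\,s_i(\text{screening}).$$
For $\delta$ close to one, screening thus has negative surplus. By Lemma 6, no rule that prepares $A$ has positive surplus, so the prescribed rule is optimal.

*Step 3: Players in $N_0$.* Such a player's preparation does not affect anyone else's consent. Condition on his signals and on the consent of all opponents. By (2), the odds that some opponent prepared $B$ are at least $\varphi_i$, with equality when he reads only $\hat A$.

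For large $C$, (3) gives $\varphi_i(b-c)\ge a-d$. Consenting with $B$ is then at least as good as consenting with $A$ after every signal vector. So each rule that prepares $A$ is weakly worse than the rule that prepares $B$ and has the same consent set.

Since $d\ge b$, his expected payoff conditional on execution is highest when he prepares $B$ and reads only $\hat A$. The value $W_i$ is a discounted average of such conditional payoffs and cannot exceed the highest one. The required consent is therefore optimal. By Lemma 5, the profile is a PBE.

*Step 4: Success is rare.* If $N_0=\emptyset$, an iteration ends in success with probability at most $\varepsilon^n$ and in failure with probability at least $2^{-n}$. If $i\in N_0$, it ends in success with probability $\lambda g\le\varepsilon g$ and at $N\setminus\{i\}$ with probability at least $(1-\varepsilon)g$. In both cases the hunt succeeds with probability at most $2\varepsilon$. ∎

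*Proof of Remark 2.* Put $\theta:=(1-\varepsilon)^n$. Under the stated profile, an iteration ends play with probability at least $\theta$. All of $i$'s opponents prepare $A$ with probability at most $\varepsilon^{n-1}$. Hence $V_i\le b+a\varepsilon^{n-1}/\theta$, and
$$b-W_i\ \ge\ (1-\delta)b-a\varepsilon^{n-1}/\theta\ >\ 0.$$
Always consenting is thus optimal after preparing $B$, with surplus at least $\theta(b-W_i)$. A rule that prepares $A$ has surplus at most
$$a\varepsilon^{n-1}+\max\{c-W_i,0\}\ \le\ a\varepsilon^{n-1}+\frac cb(b-W_i).$$
This is smaller once $\theta$ is close to one and $(1-\delta)/\varepsilon^{n-1}$ is large. ∎

*Proof of Proposition 5(ii).* Put $\theta:=(1-\varepsilon)^n$, and take $\varepsilon$ so small that $c+(a-c)\varepsilon/\theta\le\theta b$. Let the players outside $H$ prepare $B$ and always consent. By Lemma 5, which does not depend on the form of the payoffs, choose stationary strategies for the members of $H$ so that each of them best responds.

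Let $U\subseteq N\setminus H$ have $\operatorname{cut}(U)=0$. The rules and signals of the players outside $U$ are independent of the rules drawn in $U$. Given the former, a particular member of $U$ prepares $A$ with probability $\varepsilon$, while all members consent with probability at least $\theta$. Conditional on execution, that member therefore hunts with probability at most $\varepsilon/\theta$, whatever rules are used outside $U$. Taking $U=N\setminus H$ gives the stated bound.

It remains to check the incentives of a player $i\notin H$. The set $U=N\setminus(H\cup R(i))$ has $\operatorname{cut}(U)=0$. By the construction of $H$, it contains a member of $T_i$. Any rule that prepares $A$ thus pays $i$ at most $c+(a-c)\varepsilon/\theta\le\theta b$ conditional on execution. In particular, $0\le W_i\le b$, so always consenting is optimal after preparing $B$.

Let $\pi$ be the probability that all members of $H$ consent. Since $H$ is closed, this event is independent of the rules used outside $H$. A rule that prepares $A$ has surplus at most
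$$\pi\max\{\theta b-W_i,0\}\ \le\ \pi\theta(b-W_i).$$
The prescribed rule leads to execution with probability at least $\pi\theta$, so its surplus is at least $\pi\theta(b-W_i)$. It is therefore optimal. ∎
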